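# Scheduling arc shutdowns in general networks: polylogarithmically many periods nearly preserve the single-outage flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** Each of $n$ given arcs of a capacitated directed network has to be closed for one of $T$ time periods, with at most $K$ closures per period, and the total source-sink flow is to be maximized. We ask how much flow must be lost because outages share a period. We prove that if closing any one of these arcs leaves a flow of value $\varphi$, then the arcs can be split into $O((\varepsilon^{-1}\log n)^{61})$ groups such that closing any one whole group leaves a flow of value $(1-\varepsilon)\varphi$. Topology and capacities are unrestricted. It follows that in every feasible instance, whatever the value of $K$, an upper bound obtained by sorting the single-outage flow values exceeds the optimum by at most $O(T^{62/63}\log n)$ times the maximum flow value of the network. A randomized algorithm finds a schedule with this guarantee in expected polynomial time. The factor $T^{62/63}\log n$ cannot be replaced by $o(\sqrt T)$.

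AMS Classification: 90B10, 90B35, 68W25

## Introduction

Maintenance takes arcs of a network out of service, and the resulting loss of throughput depends on which arcs are closed together. Two arcs on a common route may cost no more than one, while two arcs that back each other up may be harmless separately and disconnect the network jointly. A scheduling problem built on this effect was introduced by Boland et al. [5] in connection with a coal supply chain. Abed et al. [1] studied a variant in which the objective is connectivity.

We consider the version with unit processing times and a job limit, called Maximum Flow Arc Shutdown Scheduling (MFASS) by Boland, Kalinowski and Kaur [4]. An instance consists of a directed network $N=(V,A,s,t,u)$, a set $J\subseteq A$ of $n\geqslant2$ job arcs, and positive integers $K$ and $T$ with $n\leqslant KT$. Let $F(S)$ be the maximum flow value when the arcs in $S$ are closed, and put $F_0=F(\varnothing)$ and $F_a=F(\{a\})$. The optimal throughput is
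$$z^*=\max\Big\{\sum_{i=1}^TF(S_i)\ :\ J=S_1\,\dot\cup\cdots\dot\cup\,S_T,\ \ |S_i|\leqslant K\text{ for all }i\Big\}.$$

It is shown in [4] that MFASS is polynomial for $K=2$ and strongly NP-hard for $K=3$. The approximation schemes given there require a series-parallel network, together with either fixed $T$ or $K=n$. For general networks and $K=n$, putting all jobs into one period achieves the ratio $1-1/T$ [3]. That argument depends on leaving most periods free of outages, which a job limit can make impossible.

There is a simple upper bound which ignores all interaction between outages. Let $v_1\leqslant\cdots\leqslant v_n$ be the values $F_a$ for $a\in J$, put $v_j=F_0$ for $j>n$, and define
$$U_i=v_{(i-1)K+1},\qquad U=U_1+\cdots+U_T.$$
Any $(i-1)K+1$ jobs occupy at least $i$ periods. So in every schedule the $i$-th smallest flow value is at most $U_i$, and $z^*\leqslant U$. For short horizons this bound can be useless: two parallel unit capacity job arcs with $T=1$ and $K=2$ give $U=1$ and $z^*=0$.

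Our question is whether this is only a short-horizon effect. *Can the jobs always be grouped so that, on average, a period is hardly worse than its worst single outage, even when $K$ is much larger than $T$?* We show that they can once $T$ exceeds a suitable power of $\log n$. The main result is the partition described in the abstract (Proposition 2), and Table 1 lists its consequences. Our exponents are large, so the results are of an asymptotic nature.

| Assumption (any network, any $K$) | Guarantee for the schedule |
|---|---|
| none | throughput at least $(1-\varepsilon)U-O((\varepsilon^{-1}\log n)^{62})\,U_T$ (Proposition 3) |
| none | throughput at least $U-O(T^{62/63}\log n)\,F_0$ (Corollary 3) |
| all $F_a\geqslant\alpha F_0$, and $T\geqslant c\,\alpha^{-1}\varepsilon^{-63}(\ln n)^{62}$ | throughput at least $(1-\varepsilon)z^*$ (Corollary 3) |
| $T\geqslant n/K+c\,(\varepsilon^{-1}\ln n)^{61}$ | flow at least $(1-\varepsilon)\min_{a\in J}F_a$ in every period (Corollary 2) |

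*Table 1: Schedules computable in expected polynomial time. Here $c$ is an absolute constant.*

The closest earlier results known to us concern unit capacities. In that case MFASS with $K=n$ is polynomial [3], and Ahi et al. [2] construct $2F_0+1$ flows which include, for every arc $a$, a maximum flow of the network without $a$. Proposition 2 is an approximate counterpart for arbitrary capacities, with a bound that does not depend on $F_0$. It is essential here that the flows vanish on the closed arcs. A flow that is merely small on each of them may be destroyed completely when many are closed together. Random grouping also fails, already for a network consisting of long parallel paths.

The proof borrows several ideas. Lemma 1 adapts the cut inequality of Simon [12] and Lieb [11] from statistical mechanics. The capping of capacities in Lemma 3 is familiar from multiroute flows [9] and has an analogue in [2]. Lemma 4 uses a form of region growing [10], and Lemma 5 ends with Karger's cut sampling argument [7].

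In Section 1 we find a flow that is small on many job arcs. In Section 2, which contains the main work, we turn such a flow into one that vanishes on many job arcs. Section 3 derives the partition, the scheduling results and a lower bound for the gap $U-z^*$.

## 1 Flows with small values on the job arcs

In this section we show that a single flow can be made small on a constant fraction of the job arcs. We begin with some conventions.

Unless other terminals are named, a flow is a nonnegative real $s$-$t$ flow. Its value is $|f|$, and $f(x)$ is the flow through an *inner* node $x\notin\{s,t\}$. A flow *avoids* a set of arcs or nodes if it is zero there. It is *acyclic* if its support is, and then it decomposes into weighted $s$-$t$ paths. Statements about nodes are applied to arcs by subdividing these arcs.

Let $f$ be acyclic and let $X$ be a set of inner nodes. Take a path decomposition, shortcut every path to its nodes in $X\cup\{s,t\}$, and merge parallel arcs. We call the result $f'$ the flow *induced* on $X$. Every flow $g'\leqslant f'$, between any two terminals, lifts to a flow $g\leqslant f$ with the same value and the same flow through each node of $X$. To see this, distribute the flow on each arc proportionally over the subpaths it represents.

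If $f$ is acyclic and $|f|=1$, the *walk from $x$* starts at $x$ and repeatedly chooses an outgoing arc with probability proportional to its flow, until it reaches $t$. The *random path* is the walk from $s$. It uses arc $e$ with probability $f_e$ and visits $x$ with probability $f(x)$. Given that it visits $x$, its parts before and after $x$ are independent, and the latter is the walk from $x$. For any arc set $E$, each of these two parts meets $E$ with probability at most
$$\frac1{f(x)}\sum_{e\in E}f_e.\tag{1}$$

Let $\lambda(x,y)$ be the maximum value of an $x$-$y$ flow with respect to the capacities $f$.

**Lemma 1.** *Let $f$ be acyclic with $|f|\leqslant1$, and let $0<\delta<\tau\leqslant1$. Let $I$ be a set of inner nodes with $f(x)\geqslant\tau$ for all $x\in I$ and $\lambda(x,y)<\tau-\delta$ for all distinct $x,y\in I$. Then $|I|\leqslant\delta^{-1}\ln(e/\delta)$.*

*Proof.* Add an arc $(s,t)$ to make $|f|=1$, and pass to the flow induced on $I$. This does not increase $\lambda$ on $I$. Put $\sigma=\tau-\delta$, and for $x,y\in I$ define
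$$G(x,y)=\sum_{P}\ \prod_{e\in P}\frac{f_e}{\sigma},$$
where $P$ runs over the directed $x$-$y$ paths. In particular, $G(x,x)=1$.

We show that $G(x,y)\leqslant1$ by induction on the distance between $x$ and $y$ in a topological order. For $x\neq y$, let $E$ be an $x$-$y$ cut of capacity less than $\sigma$. Every $x$-$y$ path meets $E$, so
$$G(x,y)\leqslant\sum_{(v,w)\in E}G(x,v)\,\frac{f_{vw}}\sigma\,G(w,y)\leqslant1,$$
because the induction hypothesis applies to both outer factors of every nonzero term.

Let $k$ be the number of inner nodes on the random path. A path $s,x_1,\ldots,x_k,t$ with $k\geqslant1$ has probability at most $\tau^{-k}f_{sx_1}f_{x_1x_2}\cdots f_{x_kt}$. Therefore
$$\mathbb E\big[(\tau/\sigma)^{k-1}\big]\leqslant f_{st}+\frac1\tau\sum_{x,y\in I}f_{sx}G(x,y)f_{yt}\leqslant f_{st}+\frac{(1-f_{st})^2}{\tau}\leqslant\frac1\tau .$$
We have $\mathbb E[k]\geqslant|I|\tau$ and $\ln(\tau/\sigma)\geqslant\delta/\tau$. Jensen's inequality now gives $|I|\tau-1\leqslant(\tau/\delta)\ln(1/\tau)$, and the claim follows from $\tau>\delta$. ∎

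**Lemma 2.** *Let $f$ be acyclic with $|f|\leqslant1$, let $0<\delta\leqslant\theta\leqslant1$, and let $X$ be a set of inner nodes with $f(x)\leqslant\theta$ for all $x\in X$. There are a set $Y\subseteq X$ and a flow $h\leqslant f$ with $|h|\leqslant\theta$ such that*
$$|Y|\geqslant\frac{\delta^2}{\theta\ln(e/\delta)}\,|X|,$$
*and every $y\in Y$ satisfies $h(y)=|h|$ and $f(y)-h(y)\leqslant2\delta$.*

*Proof.* Classify the nodes of $X$ by $f(x)$, using the intervals $[0,2\delta)$ and $[j\delta,(j+1)\delta)$ for $2\leqslant j\leqslant\theta/\delta$. Some class has at least $|X|\delta/\theta$ nodes. If it is the first class, we take it as $Y$ and put $h=0$.

Otherwise let $\tau=j\delta$. For distinct nodes of the class, write $x\prec y$ if $\lambda(x,y)\geqslant\tau-\delta$. This is a partial order, since $f$ is acyclic and $\lambda(x,z)\geqslant\min\{\lambda(x,y),\lambda(y,z)\}$. By Lemma 1 and Dilworth's theorem [6], the class is a union of at most $\delta^{-1}\ln(e/\delta)$ chains. Let $Y=\{y_1\prec\cdots\prec y_k\}$ be the longest.

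Choose flows of value $\tau-\delta$, each bounded by $f$, from $s$ to $y_1$, from $y_i$ to $y_{i+1}$ for $i<k$, and from $y_k$ to $t$. They lie in consecutive intervals of a topological order, so they are arc-disjoint. Their sum is the required flow $h$. ∎

**Corollary 1.** *In the situation of Lemma 2, let $\theta\leqslant\eta\leqslant1$. There is a flow $g\leqslant f$ with $|g|\geqslant|f|-\eta$ such that $g(x)\leqslant2\delta$ for at least a fraction $\eta(\delta/\theta)^2/(4\ln(e/\delta))$ of the nodes $x\in X$.*

*Proof.* Apply Lemma 2, subtract $h$ from the flow, and remove $Y$ from $X$. Repeat this $\lfloor\eta/\theta\rfloor\geqslant\eta/(2\theta)$ times, stopping early if half of the original nodes have been removed. ∎

So far we have only removed flow. The next lemma uses the spare capacity of the network to restore it.

**Lemma 3.** *Let $0<\eta\leqslant1$, and let $X\subseteq A$ be nonempty with $F_a\geqslant1$ for all $a\in X$. There are a set $X'\subseteq X$ with $|X'|\geqslant2^{-9}\eta^6|X|$ and a feasible acyclic flow of value $1$ which is at most $\eta$ on every arc of $X'$.*

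*Proof.* Let $f$ be a feasible acyclic flow of value $1$. If $f_a\leqslant\eta$ for half of the arcs in $X$, we are done. Otherwise apply Lemma 2, with $\theta=1$ and $\delta=\eta/2$, to the arcs of $X$ with $f_a>\eta$. Using $\ln(ex)\leqslant x$, we obtain a set $Y$ with $|Y|\geqslant\eta^3|X|/16$ and a nonzero flow $h\leqslant f$ with $f-h\leqslant\eta$ on $Y$. Every path of $h$ traverses all arcs of $Y$, in the same order $a_1,\ldots,a_k$.

We define an auxiliary network. Set the capacities on $Y$ to $1$. Add new arcs of infinite capacity from $s$ to the tail of $a_1$, from the head of $a_i$ to the tail of $a_{i+1}$ for $i<k$, and from the head of $a_k$ to $t$. Every finite $s$-$t$ cut contains an arc of $Y$. If it contains exactly one such arc $a$, its capacity is at least $1+F_a\geqslant2$. If it contains more, its capacity is again at least $2$. So the auxiliary network has an acyclic flow $f'$ of value $2$.

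Apply Lemma 2 to $f'/2$ and $Y$, with $\theta=1/2$ and $\delta=\eta/4$. This yields a set $X'\subseteq Y$ with $|X'|\geqslant\eta^3|Y|/32$ and a flow $g'\leqslant f'$ with $|g'|\geqslant1$ and $g'\leqslant\eta$ on $X'$.

Now return to $N$ and lower the capacities on $X'$ to $\eta$. It suffices to show that for every node set $W$ with $s\in W$ and $t\notin W$, the arcs leaving $W$ have capacity at least $1$.

**Case 1.** No new arc and no arc of $Y\setminus X'$ leaves $W$. Then $g'$ respects the lowered capacities on all arcs leaving $W$, so their capacity is at least $|g'|\geqslant1$.

**Case 2.** Some new arc or some arc of $Y\setminus X'$ leaves $W$. Every path of $h$ contains $Y\setminus X'$. For each new arc, it also contains a subpath that has the same ends and is disjoint from $Y$. So $h$ sends at least $|h|$ units out of $W$ on arcs outside $X'$. In addition, $f-h$ sends at least $1-|h|$ units out of $W$. The capacities are at least $f-h$ on $X'$ and at least $(f-h)+h$ elsewhere, and the claim follows. ∎

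## 2 The case of small arc flows

In this section we make a flow vanish on many of the arcs on which it is small. We fix $0<\varepsilon\leqslant1$ and put
$$\eta=\varepsilon/100,\qquad\Lambda=\lceil c_0\,\eta^{-1}\ln n\rceil,\tag{2}$$
where $c_0$ is a sufficiently large absolute constant. Throughout this section we assume $n>\Lambda^{61}$. The other case will be trivial in Section 3.

**Proposition 1.** *Let $f$ be an acyclic flow of value $1$, and let $X$ be a set of at most $n$ arcs with $f_a\leqslant\eta$ for all $a\in X$. Then some flow $g\leqslant f$ with $|g|\geqslant1-11\eta$ avoids at least $\Lambda^{-54}|X|$ arcs of $X$.*

Arcs that lie almost in series should be closed together. In Section 2.1 we combine such arcs and represent each combined set by a pair of nodes. Put $r=\Lambda^3$. We call a family of disjoint pairs of inner nodes *dispersed* if, for any $r$ of its pairs, the random path meets all of them with probability at most $n^{-10}$. In Section 2.2 we show that many pairs of a dispersed family can be avoided simultaneously.

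### 2.1 Reduction to a dispersed family

**Lemma 4.** *Let $f$ be an acyclic flow of value $1$ on a network without parallel arcs that has at most $n$ inner nodes, each with $f(x)\in[(1-\eta)\theta,\theta]$. There are disjoint sets $B_1,\ldots,B_k$ covering at least half of the inner nodes, and an acyclic flow $\tilde f$ of value $1$ on another network with a dispersed family $C_1,\ldots,C_k$, such that*

1. *$\tilde f(x)\in[(1-\eta)\theta,\theta]$ for all inner nodes $x$, and*
2. *for every flow $\tilde g\leqslant\tilde f$ there is a flow $g\leqslant f$ of value $(1-5\eta)|\tilde g|$ which avoids $B_i$ whenever $\tilde g$ avoids $C_i$.*

*Proof.* **Step 1: the sets.** Call an arc between inner nodes *heavy* if it carries at least $(1-4\eta)\theta$. Every node has at most one heavy incoming arc and at most one heavy outgoing arc. So the heavy arcs partition the inner nodes into directed paths, possibly consisting of a single node.

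Let $\operatorname{out}(B)$ be the flow leaving a set $B$ of inner nodes. It equals the flow entering $B$. If an interval of a heavy path is extended by the preceding node, then $\operatorname{out}$ increases by an amount in $[0,4\eta\theta]$.

Consider a heavy path with $j$ nodes, and let $Q_d$ consist of its last $\min\{2^d,j\}$ nodes. Take the smallest $d\geqslant0$ such that $Q_d$ is the whole path or $\operatorname{out}(Q_{d+1})\geqslant\operatorname{out}(Q_d)+\theta/\Lambda$, and put $B=Q_d$. If $B$ is the whole path, let $B^+=B$. Otherwise let $B^+$ be the shortest final interval with $\operatorname{out}(B^+)\geqslant\operatorname{out}(B)+\theta/\Lambda$. Since $d\leqslant1+\log_2n\leqslant\eta\Lambda$, we have
$$|B^+|\leqslant2|B|,\qquad\operatorname{out}(B)\leqslant(1+\eta)\theta,\qquad\operatorname{out}(B^+)\leqslant(1+6\eta)\theta.\tag{3}$$
Repeat this on the part of the path that precedes $B^+$, and treat all heavy paths in this way. The sets $B^+$ partition the inner nodes, so the sets $B$ cover at least half of them.

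**Step 2: the new network.** Replace each set $B$, with first node $x$ and last node $y$, by a pair $C=\{b,b'\}$ as follows.

- Arcs entering $B$ at $x$ now enter $b$. All other arcs entering $B$ now enter $b'$.
- Arcs leaving $B$ at $y$ now leave $b'$. All other arcs leaving $B$ now leave $b$.
- The arcs inside $B$ are replaced by one arc $(b,b')$ with flow $f(x)+f(y)-\operatorname{out}(B)\geqslant(1-3\eta)\theta$.

This defines a flow $\tilde f$ with $\tilde f(b)=f(x)$ and $\tilde f(b')=f(y)$, which gives property 1. In a topological order for $f$, put $b$ in the position of $x$ and $b'$ in the position of $y$ (directly after $b$ if $x=y$). Tails of arcs only move backwards and heads only move forwards, so $\tilde f$ is acyclic. By (3), apart from the arc $(b,b')$, at most $2\eta\theta$ leaves $b$ and at most $2\eta\theta$ enters $b'$.

For property 2, decompose $\tilde g$ into paths. A passage of a path through $C$ starts at $b$ or ends at $b'$. In terms of the original arcs, it enters $B$ at $x$ or leaves $B$ at $y$. In both cases it can be routed along the heavy path inside $B$. The resulting load on these heavy arcs is at most $\operatorname{out}(B)\leqslant(1+\eta)\theta$, so scaling by $1-5\eta$ gives a flow bounded by $f$.

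**Step 3: missing one pair.** From now on all walks refer to $\tilde f$. Put $\gamma=\Lambda^{-2}$. We claim that the walk from any node $v$ of a pair other than $C$ misses $C$ with probability at least $\gamma$.

**Case 1.** $B^+=B$. No heavy arc enters the first node of $B$, so every inner node $w\notin C$ sends less than $(1-4\eta)\theta$ to $b$. It sends at most $2\eta\theta$ to $b'$. Hence the probabilities $\pi_w$ of stepping from $w$ into $C$ satisfy
$$\pi_w\leqslant\frac{1-2\eta}{1-\eta}\leqslant1-\eta,\qquad\sum_w\pi_w\leqslant\frac{1+\eta}{1-\eta}\leqslant2(1-\eta).$$
Backward induction along the topological order shows that the walk misses $C$ with probability at least $\prod_w(1-\pi_w)$. By concavity, $\ln(1-\pi)\geqslant\pi\ln(\eta)/(1-\eta)$ for $0\leqslant\pi\leqslant1-\eta$. So the product is at least $\eta^2\geqslant\gamma$.

**Case 2.** $B^+\neq B$. Let $D=(B^+\setminus B)\cup C$, and let $a$ be the first node of $B^+$. Note that $v\notin D$. A *side arc* is an arc that enters $D$ at a node other than $a$, and an *exit arc* is an arc that leaves $D$ from $B^+\setminus B$. The side arcs carry at most $7\eta\theta$ by (3). The exit arcs carry $\operatorname{out}(B^+)-\operatorname{out}(B)\geqslant\theta/\Lambda$.

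Given that the random path uses a particular exit arc, the parts before and after this arc are independent. By (1), each is free of side arcs with probability at least $1/2$. A path with an exit arc and no side arc visits $a$, leaves $D$ exactly once, and misses $C$. Such paths therefore have total probability at least $\theta/(4\Lambda)$. Since $\tilde f(a)\leqslant\theta$, the walk from $a$ misses $C$ with probability at least $1/(4\Lambda)$.

By (1) again, with probability at least $1/2$ the walk from $v$ either misses $D$ or first enters it at $a$. So it misses $C$ with probability at least $1/(8\Lambda)\geqslant\gamma$.

**Step 4: dispersion.** Put $\rho=1+\gamma/4$. Let $\mathcal R$ be a set of pairs, and let $v$ be a node of a pair outside $\mathcal R$. We show by induction on $|\mathcal R|$ that the walk from $v$ meets all pairs in $\mathcal R$ with probability at most $\rho^{-|\mathcal R|}$. This is trivial for $\mathcal R=\varnothing$.

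Let $C\in\mathcal R$ be the pair whose second node is earliest in the topological order. Let $E$ be the event that the walk meets $C$, and let $Z$ count the other pairs of $\mathcal R$ met before the first visit to $C$. Each of these pairs is met at its first node, and the walk does not continue along the arc to its second node, because that node is later than both nodes of $C$. This arc is chosen with probability at least $1/2$, so $\mathbb P(E,\ Z\geqslant j)\leqslant2^{-j}$. Together with Step 3 this gives
$$\mathbb E\big[\mathbf 1_E\,\rho^Z\big]\leqslant1-\gamma+\sum_{j\geqslant1}(\rho^j-\rho^{j-1})2^{-j}=1-\gamma+\frac{\rho-1}{2-\rho}\leqslant1-\frac\gamma2\leqslant\frac1\rho .$$
Applying the induction hypothesis at the first visit to $C$, we bound the probability in question by $\mathbb E[\mathbf 1_E\,\rho^{-(|\mathcal R|-1-Z)}]\leqslant\rho^{-|\mathcal R|}$.

Finally, given $r$ pairs, apply this bound at the first node of the random path that lies in one of them. The path meets all $r$ pairs with probability at most $\rho^{-(r-1)}\leqslant e^{-\Lambda/6}\leqslant n^{-10}$. ∎

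### 2.2 Avoiding many pairs of a dispersed family

We need two standard facts.

- In a connected weighted undirected graph on $m$ nodes, for every positive integer $j$, at most $m^{2j}$ cuts have weight at most $j$ times the minimum [8].
- If $Z$ is a sum of independent random variables with values in $[0,M]$, and $z\geqslant6\,\mathbb E[Z]$, then $\mathbb P(Z\geqslant z)\leqslant2^{-z/M}$ (Chernoff's bound).

**Lemma 5.** *Let $f$ be an acyclic flow of value $1$, and let $\eta/n\leqslant\theta\leqslant\eta$. Let $\mathcal C$ be a dispersed family of at most $n$ pairs whose nodes satisfy $f(x)\in[\theta/2,\theta]$. Then some flow bounded by $f$, of value at least $1-6\eta$, avoids at least $\Lambda^{-52}|\mathcal C|$ pairs.*

The proof combines two flows. The first has almost full value and is small on the pairs. The second is a small multiple of $f$, and it keeps a random set of nodes well enough connected for cut sampling to work.

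*Proof.* We use the parameters
$$\delta=\theta\Lambda^{-7},\quad q=\Lambda^{-6},\quad L=\Lambda^7,\quad p=\Lambda^{-13},\quad p'=\Lambda^{-8},\quad\kappa=\eta/(4r).$$

**Step 1: the main flow.** Apply Corollary 1 to $f$ and one node from each pair. Apply it again to the resulting flow and the partners of the nodes obtained. Since $1/\delta\leqslant n^2$, each application retains a fraction of at least $\Lambda^{-15}$. We obtain a flow $g\leqslant f$ with $|g|\geqslant1-2\eta$, and $k\geqslant\Lambda^{-30}|\mathcal C|$ pairs in which both nodes satisfy $g(x)\leqslant2\delta$. From now on only these $k$ pairs are considered, and it suffices to avoid $\Lambda^{-22}k$ of them.

If $qk\theta<1$, choose any $\min\{k,\lceil\eta/\theta\rceil\}\geqslant\eta qk$ pairs. Deleting the paths of $f$ that meet them costs at most $4\eta$, and we are done. So we assume $qk\theta\geqslant1$.

**Step 2: hubs and bundles.** Decompose $f$ into paths according to the distribution of its random path, and decompose $g$ into paths arbitrarily. Independently with probability $q$, make each pair a *hub pair* and call its nodes *hubs*. Cut all paths at the hubs into *segments*, each with the weight of its path. A segment is *long* if its interior contains more than $L$ nodes of pairs, and *short* otherwise.

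A path has at most $2n+1$ possible starting points for a segment. A long segment starts at any given one with probability at most $(1-q)^{L/2}\leqslant e^{-\Lambda/2}$. So by Markov's inequality, with probability at least $1/2$ there are at most $4qk$ hub pairs and the long segments have total weight at most $n^{-5}$. We fix such a choice. The segments of $f$ then have total weight at most $1+8qk\theta\leqslant9qk\theta$.

A *bundle* is a nonempty set consisting of all short segments of $f$ with the same two ends. Let $w_\beta$ be the weight of the bundle $\beta$. For a non-hub pair $C$, let $x_\beta(C)$ be the fraction of this weight that meets $C$. Then
$$\sum_Cx_\beta(C)\leqslant L,\qquad\sum_\beta w_\beta x_\beta(C)\leqslant2\theta.\tag{4}$$

We say that $\beta$ *forces* $C$ if $x_\beta(C)\geqslant1-1/(2r)$. If $\beta$ forces $r$ pairs, then at least half of its weight meets all $r$ of them. A path contributes at most one segment to $\beta$, so dispersion implies $w_\beta\leqslant2n^{-10}$. There are at most $(2n+2)^2$ bundles, and hence
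$$\sum_\beta w_\beta\,|\{C:\beta\text{ forces }C\}|\leqslant9rqk\theta+1\leqslant10k\theta\Lambda^{-3}.\tag{5}$$

**Step 3: marking.** Mark each non-hub pair independently with probability $p$. Call a bundle *blocked* if less than a fraction $1/(4r)$ of its weight avoids all marked pairs, and put
$$\ell(C)=\sum_{\beta\text{ blocked}}w_\beta x_\beta(C).$$

Suppose that $C$ is marked and not forced by $\beta$. Then $\beta$ can be blocked only if the sum of $x_\beta(C')$ over the other marked pairs $C'$ exceeds $1/(4r)$. By (4) and Markov's inequality, this has conditional probability at most $4rpL=4\Lambda^{-3}$. Using (5) for the forced terms and (4) for the others, we get
$$\mathbb E\Big[\sum_{C\text{ marked}}\ell(C)\Big]\leqslant18\,pk\theta\Lambda^{-3}.$$
Call $C$ *good* if it is marked and $\ell(C)\leqslant\theta\Lambda^{-2}$. The expected number of good pairs is at least $pk(1-4q-18/\Lambda)\geqslant pk/2$.

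**Step 4: selection.** Select each good pair independently with probability $p'$. The number of selected pairs is at most $k$, and its expectation over marking and selection is at least $pp'k/2$. So with probability at least $pp'/4\geqslant2/n$, at least $pp'k/4\geqslant\Lambda^{-22}k$ pairs are selected. We now show that, for every outcome of the marking, the selected pairs can be avoided with probability at least $1-n^{-5}$.

Let $H$ be the multigraph on the hubs, $s$ and $t$ that has one arc for every segment. Segments of $g$ keep their weight, and the weights of the segments of $f$ are multiplied by $\kappa$. These weights form a flow of value $|g|+\kappa$ in $H$.

Let $d(W)$ be the total weight of the arcs between a node set $W$ and its complement, in both directions. Every nonempty proper subset $W$ satisfies
$$d(W)\geqslant\mu:=\kappa\theta/2\geqslant\theta\Lambda^{-4}.$$
Indeed, if the cut separates $s$ from $t$, then all paths of $f$ cross it. Otherwise it separates some hub from $s$, and all paths of $f$ through this hub cross it.

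We say that a good pair *threatens* a segment that meets it if this segment is a short segment of $g$ or belongs to a blocked bundle. A segment is threatened by at most $L$ pairs. In $H$, a good pair threatens a weight of at most
$$4\delta+\kappa\theta\Lambda^{-2}\leqslant3\mu\Lambda^{-2}.$$

For a fixed set $W$, let $Z_W$ be the sum, over the selected pairs, of the weight that the pair threatens in the cut defined by $W$. Then $\mathbb E[Z_W]\leqslant p'L\,d(W)\leqslant\eta d(W)/6$, and Chernoff's bound gives
$$\mathbb P\big(Z_W\geqslant\eta d(W)\big)\leqslant2^{-\eta\Lambda^2d(W)/(3\mu)}.$$
Group the cuts according to $j=\lfloor d(W)/\mu\rfloor$. The probability that this event occurs for some cut is at most
$$\sum_{j\geqslant1}(2n+2)^{2j+2}\,2^{-\eta\Lambda^2j/3}\leqslant n^{-5}.$$

**Step 5: the flow.** Suppose that $Z_W<\eta d(W)$ for all cuts. Delete from $H$ the long segments and the segments threatened by selected pairs. Let $s\in W$ and $t\notin W$, and let $d^+$ be the weight leaving $W$ before the deletion. As the weights form a flow, $d^+\geqslant d(W)/2$ and $d^+\geqslant1-2\eta$. The weight that still leaves $W$ is therefore at least
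$$(1-2\eta)d^+-n^{-5}\geqslant1-5\eta.$$
So with the weights as capacities, the remaining graph carries a flow of value $1-5\eta$.

We transfer this flow to the network. Flow on a segment of $g$, or on a segment in a blocked bundle, follows that segment. Since the segment was not deleted, it avoids the selected pairs. An unblocked bundle $\beta$ carries at most $\kappa w_\beta$ in total. We distribute this amount proportionally over the segments of $\beta$ that avoid all marked pairs, whose weight is at least $w_\beta/(4r)$.

In this way every segment of $f$ receives at most $4r\kappa=\eta$ times its original weight. The resulting flow avoids the selected pairs and is bounded by $g+\eta f\leqslant(1+\eta)f$. Dividing it by $1+\eta$ completes the proof. ∎

*Proof of Proposition 1.* If half of the arcs in $X$ have $f_a\leqslant\eta/n$, we delete the paths through them and lose at most $\eta$. Otherwise cover $(\eta/n,\eta]$ by at most $1+\eta^{-1}\ln n\leqslant\Lambda/2$ intervals $[(1-\eta)\theta,\theta]$ with $\eta/n\leqslant\theta\leqslant\eta$. One of them contains the flow values of at least $|X|/\Lambda$ arcs of $X$. Subdivide these arcs and apply Lemma 4 to the flow induced on the new nodes.

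Classify the sets $B_i$ by $\lfloor\log_2|B_i|\rfloor$, and apply Lemma 5 to the pairs of the class that covers the most nodes. The sets corresponding to the avoided pairs contain at least
$$\frac{|X|}{\Lambda}\cdot\frac{1}{2(1+\log_2n)}\cdot\frac{\Lambda^{-52}}2\geqslant\Lambda^{-54}|X|$$
nodes. By property 2 of Lemma 4 they are avoided by a flow of value at least $(1-5\eta)(1-6\eta)\geqslant1-11\eta$, and this flow lifts to the original network. ∎

## 3 Scheduling in general networks with arbitrary $K$

In this section we combine the previous results. We keep the notation (2), so that $\Lambda=O(\varepsilon^{-1}\log n)$, and we drop the assumption on the size of $n$. The algorithms below always return a solution with the stated guarantee. Their expected run-time is polynomial in the input size and $1/\varepsilon$.

**Proposition 2.** *Let $X$ be a set of at most $n$ arcs in an arbitrary network, with $F_a\geqslant\varphi$ for all $a\in X$. For every $0<\varepsilon\leqslant1$, the set $X$ can be partitioned into at most $\Lambda^{61}$ sets $S$ with $F(S)\geqslant(1-\varepsilon)\varphi$. Such a partition can be found in expected polynomial time.*

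*Proof.* If $n\leqslant\Lambda^{61}$ we take singletons, and the case $\varphi\leqslant0$ is trivial. Otherwise scale the capacities so that $\varphi=1$. Since $2^{-9}\eta^6\geqslant\Lambda^{-6}$, Lemma 3 and Proposition 1 give a set $S\subseteq X$ with
$$|S|\geqslant\Lambda^{-60}|X|,\qquad F(S)\geqslant1-\varepsilon.\tag{6}$$
Remove $S$ from $X$ and repeat, always in the original network. After $\Lambda^{61}$ rounds at most $ne^{-\Lambda}<1$ arcs remain.

The deterministic steps require only polynomially many maximum flows, path decompositions and longest chains. In Lemma 5 the segments need not be listed. The weight of the segments in a bundle that avoid a prescribed node set can be computed by dynamic programming along a topological order, with a counter for the visited nodes of pairs. These weights determine the blocked bundles and the good pairs. One run of the random choices succeeds with probability at least $1/(2n)$, and (6) can be checked with one maximum flow computation. We repeat the random choices until the check succeeds. ∎

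No schedule can have flow greater than $\min_{a\in J}F_a$ in every period. Polylogarithmically many periods beyond the necessary $n/K$ suffice to come close to this value.

**Corollary 2.** *If $T\geqslant n/K+\Lambda^{61}$, then a schedule with flow at least $(1-\varepsilon)\min_{a\in J}F_a$ in every period can be found in expected polynomial time.*

*Proof.* Apply Proposition 2 to $J$, and spread each set $S$ over $\lceil|S|/K\rceil$ periods. ∎

For the total throughput no spare periods are needed.

**Proposition 3.** *For every instance of MFASS and every $0<\varepsilon\leqslant1$, a schedule with throughput at least*
$$(1-\varepsilon)U-O\big((\varepsilon^{-1}\log n)^{62}\big)\,U_T$$
*can be found in expected polynomial time. The implied constant is absolute.*

*Proof.* Add $KT-n$ dummy jobs which close nothing and have $F_a=F_0$. The algorithm only needs to store their number. For every job put $w_a=\min\{F_a,U_T\}$. In sorted order, the $i$-th block of $K$ jobs has $w_a\geqslant U_i$, so $\sum_aw_a\geqslant KU$.

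The dummy jobs form one class, and the other jobs with $w_a=0$ form a second class. For $j\geqslant0$, let $X_j$ be the set of the remaining jobs with
$$(1-\varepsilon/2)^{j+1}U_T<w_a\leqslant(1-\varepsilon/2)^jU_T.$$
Proposition 2 with accuracy $\varepsilon/2$ splits each nonempty $X_j$ into at most $R=O((\varepsilon^{-1}\log n)^{61})$ classes. Now every class $S$ satisfies $F(S)\geqslant(1-\varepsilon)w_a$ for all $a\in S$.

From every class form as many groups of exactly $K$ jobs as possible, and give each group a period of its own. The leftover jobs fill the other periods. Every class leaves fewer than $K$ jobs, so the sum of $w_a$ over the leftover jobs is at most
$$KU_T\Big(1+R\sum_{j\geqslant0}(1-\varepsilon/2)^j\Big)=KU_T(1+2R/\varepsilon).$$
The flow in the period of a group is at least $1-\varepsilon$ times the average of $w_a$ over the group. So the throughput is at least $(1-\varepsilon)U-(1+2R/\varepsilon)U_T$. ∎

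**Corollary 3.** *For every instance of MFASS, a schedule with throughput at least $U-O(T^{62/63}\log n)F_0$ can be found in expected polynomial time. Moreover, there is an absolute constant $c$ with the following property. If $\alpha>0$, $F_a\geqslant\alpha F_0$ for all $a\in J$, and $T\geqslant c\,\alpha^{-1}\varepsilon^{-63}(\ln n)^{62}$, then a schedule with throughput at least $(1-\varepsilon)U\geqslant(1-\varepsilon)z^*$ can be found in expected polynomial time.*

*Proof.* For the first claim we may assume $T\leqslant n$, because further periods can be left empty and contribute $F_0$ to both the throughput and $U$. The claim is trivial if $T^{-1/63}\ln n>1$. Otherwise apply Proposition 3 with $\varepsilon=T^{-1/63}\ln n$, and use $U\leqslant TF_0$ and $U_T\leqslant F_0$. For the second claim apply Proposition 3 with accuracy $\varepsilon/2$, and use $U\geqslant\alpha TF_0$. ∎

Thus the average loss per period that is caused by interaction between outages is $o(F_0)$ whenever $T/(\log n)^{63}\to\infty$. We finish by showing that the total loss, measured in units of $F_0$, can still grow like a power of $T$.

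**Proposition 4.** *There are instances with $K=2$ and arbitrarily large $T$ in which $U-z^*\geqslant\sqrt T\,F_0/6$.*

*Proof.* Let $k$ be even. For $\ell=1,\ldots,k$, let $N_\ell$ be the network with the following arcs:

- job arcs $a_i=(x_i,y_i)$ for $1\leqslant i\leqslant k$, and arcs $(s,x_1)$ and $(y_k,t)$, all of capacity $\ell$;
- for $1\leqslant i<k$, an arc $(y_i,x_{i+1})$ of capacity $\ell-1$, and arcs $(s,x_{i+1})$ and $(y_i,t)$ of capacity $1$;
- an arc $(s,t)$ of capacity $k-\ell$.

The capacities form an acyclic flow of value $F_0=2k-1$. No arc enters $W_i=\{s,x_1,y_1,\ldots,y_{i-1},x_i\}$, so $a_i$ lies in a minimum cut and $F_{a_i}=F_0-\ell$. For $i<j$, the only arc entering $W_j\setminus\{y_i\}$ is $(y_i,x_{i+1})$. The arcs leaving this set therefore have capacity $F_0+\ell-1$. They include $a_i$ and $a_j$, so $F(\{a_i,a_j\})\leqslant F_0-\ell-1$.

Compose $N_1,\ldots,N_k$ in series, and put $K=2$ and $T=k^2/2$. Any two distinct jobs $a$ and $b$ satisfy $F(\{a,b\})\leqslant(F_a+F_b-1)/2$. For jobs in the same network $N_\ell$ this was just shown, and for other pairs it holds because $F_a$ and $F_b$ are distinct integers.

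Every period contains exactly two jobs, and $U=\frac12\sum_{a\in J}F_a$ since $k$ is even. Hence $U-z^*\geqslant T/2=k^2/4\geqslant\sqrt T\,F_0/6$. ∎

**Remark 1.** We have not optimized the exponents. We also do not know whether the dependence on $n$ in Proposition 2 is necessary, or whether a number of sets depending only on $\varepsilon$ always suffices.
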